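\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{definition}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem{Cor}[equation]{Corollary}
\newtheorem{Lem}[equation]{Lemma}
\newtheorem{Pro}[equation]{Proposition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbf{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eqr}[1]{(\ref{#1})}

\title{Committee ranking outside Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Colding and Minicozzi proved a three circles theorem for a committee that deliberates in continuous time, when influence is the power $-\alpha$ of the distance between rankings, $0<\alpha<2$, and the rankings lie in a Hilbert space. We show that the last assumption cannot be weakened. A real Banach space in which the power $\alpha/2$ of the variance is convex in time, for all committees with three factions, is a Hilbert space.

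We then show that in $\ell_p^n$, for each $1<p<\infty$ with $p\ne 2$, the approach to consensus can be arbitrarily complicated. Up to a $C^1$ small perturbation and a change of time, every smooth flow on a closed manifold occurs in the rescaled dynamics. The numbers of members and candidates depend on the flow and on the accuracy.

For each $p\in[1,\infty]$ other than $2$, we also find a committee, with sufficiently many members and candidates, that changes shape periodically as it shrinks. Hence no scale invariant quantity is monotone along all solutions and constant only along the self-similar ones.
\end{abstract}

\maketitle

\section{Introduction}

In the model of Colding and Minicozzi, \cite{CM}, each member of a committee holds a ranking, which is a vector with one coordinate for each candidate. Members move toward each other, with a weight that depends on the distance between their rankings. Exponential convergence to consensus is proven in \cite{CM} for any norm. The finer results assume that the norm comes from an inner product. Among these is a three circles theorem: when time is continuous and the weight is the power $-\alpha$ of the distance, $0<\alpha<2$, the power $\alpha/2$ of the variance is convex in time. Its derivative is a scale invariant monotone quantity, called the frequency.

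There are many reasonable ways to measure the distance between two rankings, so one would like to extend this theorem to other norms. We will see that there is no such extension. If it holds in a real Banach space, for one such $\alpha$ and for all committees that are split into three factions, then the space is a Hilbert space; see Theorem \ref{t:hilbert}. The norm is not assumed to be smooth or strictly convex.

One might still hope that the variance is simply the wrong quantity, and that something else is monotone. The frequency is constant only when the committee shrinks without changing shape. Any substitute with this property would prevent a committee from leaving a shape and later returning to it. We show that such returns happen in $\ell_p^n$ for every $p\in[1,\infty]$ except $p=2$, for suitable large committees and large $n$; see Theorem \ref{t:breather} and Corollary \ref{c:nofreq}.

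When $1<p<\infty$ and $p\neq 2$, much more is true. Given any smooth flow on a closed manifold, there is a committee whose shape follows that flow, up to an arbitrarily $C^1$ small perturbation and a change of time; see Theorem \ref{t:universal}. Here the numbers of members and candidates are allowed to be large. In particular, the shape can move chaotically, and the blow ups of a single solution at the moment of consensus can fill a manifold of any dimension $k\geq 3$; see Corollary \ref{c:chaos}. In these examples no two members agree before they all do, and the rankings can be confined to a subspace that is as close to Euclidean as we wish.

The positive result of \cite{CM} has an abstract counterpart. Bungert and Burger, \cite{BB}, show that a Rayleigh quotient is monotone along the gradient flow of any coercive convex homogeneous functional on a Hilbert space, and that the strong limits of the rescaled flow are self-similar. The closest negative result that we know is due to Proskurnikov and Zabarianska, \cite{PZ}, who find periodic orbits of the heterogeneous Hegselmann--Krause model in $\ell_p^3$ for all $p\ne2$. Their influence is discontinuous and one-sided: one agent oscillates among four who ignore it. Here all members follow the same rule and influence is mutual. Consensus is reached, and the recurrence appears after rescaling. Theorem \ref{t:hilbert} is similar in spirit to the theorem of Ohta and Sturm, \cite{OS}, that Wasserstein contraction of the heat flow singles out inner products among Minkowski norms.

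Realizing vector fields on invariant manifolds is a well known way to produce complicated dynamics; see Pol\'a\v{c}ik, \cite{Po}. Quadratic systems were used as an intermediate step for the Euler equation by Tao, \cite{T}, and Torres de Lizaur, \cite{TL}. We follow this general scheme. The main work is to build a committee for a given quadratic system, which is done in Section \ref{s:construct}.

\section{The equation}

Throughout, $\alpha\in(0,2)$ is fixed and $\cB$ is a real Banach space. The committee is a set $\Gamma$ with $d+1$ elements. A ranking map $u:\Gamma\to\cB$ evolves by
\begin{align}\label{e:main}
\partial_t u=Lu\,,\qquad Lu\,(v)=\frac1d\sum_{\tilde v\in\Gamma}K\big(u(\tilde v)-u(v)\big)\,,
\end{align}
where $K(z)=\|z\|^{-\alpha}z$ for $z\ne0$ and $K(0)=0$. This is the continuous time equation of \cite{CM} with $\rho(s)=s^{-\alpha}$.

A \emph{faction} is a maximal set of members with the same ranking. By a \emph{solution} we mean a $C^1$ solution of \eqr{e:main} on a time interval where the factions do not change. The rankings of the factions then solve a locally Lipschitz system. The average $\cA_u$ of $u$ is constant in time, and we set
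\begin{align}
\Var_u=\frac1{d+1}\sum_v\|u(v)-\cA_u\|^2\,,\qquad I(t)=\Var_{u(\cdot,t)}^{\alpha/2}\,.
\end{align}

\subsection{Shapes}

If $u$ is a solution, then so is $\lambda\,u(\cdot,\lambda^{-\alpha}t)$ for each $\lambda>0$. The \emph{shape} of a nonconstant $u$ is its class modulo adding constants and multiplying by positive numbers. A solution is \emph{self-similar} if its shape is constant. Borrowing a term from Ricci flow, \cite{Pe}, we call it a \emph{breather} if it is not self-similar but has the same shape at two different times.

When $\dim\cB<\infty$, the shapes of the injective maps form an open subset $\Sigma$ of a sphere. The vector field $\Var_u^{\alpha/2}\,Lu$ is translation invariant and homogeneous of degree one. It therefore descends to a locally Lipschitz vector field $Y$ on $\Sigma$. The integral curves of $Y$ are the shapes of solutions, in the time $\tau$ given by $dt=I\,d\tau$.

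\begin{Lem}\label{l:finite}
If a forward orbit of $Y$ stays in a compact subset of $\Sigma$, then $t$ has a finite limit $T$ as $\tau\to\infty$, and $u(\cdot,t)\to\cA_u$ as $t\to T$.
\end{Lem}

\begin{proof}
The diameter $R(t)$ of $u(\Gamma,t)$ is locally Lipschitz. At a time where it is differentiable, choose $v_1,v_2$ and a functional $\ell$ of norm one with $\ell(u(v_1)-u(v_2))=R$. Then $\ell\circ u$ is largest at $v_1$ and smallest at $v_2$. All weights are at least $R^{-\alpha}$, so
\begin{align}\label{e:diam}
R'=\ell\big(Lu(v_1)-Lu(v_2)\big)\le-\frac{d+1}{d}\,R^{1-\alpha}\,.
\end{align}
Thus $T\le R(0)^\alpha/\alpha$. Since $T=\int_0^\infty I\,d\tau$, we have $\liminf I=0$. As $R$ is monotone, $R\to0$.
\end{proof}

\subsection{The Hilbert case}

We recall the computation in Section 12 of \cite{CM}. Suppose that $\cB$ is a Hilbert space, and set $f=\sum_v\|u(v)-\cA_u\|^2$ and $g=-\sum_v\langle u(v)-\cA_u,Lu(v)\rangle$. Then $f'=-2g$ and $g'=-(2-\alpha)\sum_v\|Lu(v)\|^2$, so
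\begin{align}\label{e:CM}
\big(f^{\alpha/2}\big)''=\alpha\,(2-\alpha)\,f^{\alpha/2-2}\Big(f\sum_v\|Lu(v)\|^2-g^2\Big)\ge0\,.
\end{align}
Equality forces $Lu$ to be a multiple of $u-\cA_u$. Hence the frequency $I'$, which depends only on the shape, is monotone, and it is constant only on self-similar solutions. In particular, there are no breathers in a Hilbert space.

\section{The three circles theorem characterizes Hilbert space}

The main result of this section is the converse of \eqr{e:CM}:

\begin{Thm}\label{t:hilbert}
Let $0<\alpha<2$ and let $\cB$ be a real Banach space. Suppose that $I$ is convex along every solution with three factions, of any sizes. Then the norm of $\cB$ comes from an inner product.
\end{Thm}

As in Lagrange's solution of the three body problem, an equilateral triangle is self-similar whatever the sizes of the factions are. Along this solution $I$ is affine, so convexity forces its first variation to be affine too. We will see that this condition on one triangle determines the norm in the plane of the triangle. The first lemma finds a triangle where the equation can be linearized.

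\begin{Lem}\label{l:triangle}
Every normed plane contains points $x_1,x_2,x_3$ such that, for all $i\ne j$, we have $\|x_i-x_j\|=1$ and the norm is differentiable at $x_i-x_j$.
\end{Lem}

\begin{proof}
Let $S$ be the unit circle. Call a point of $S$ a corner if the norm is not differentiable there. There are at most countably many corners. For $c\in S$, the set $S_c=\{a\in S:\|a-c\|=1\}$ is nonempty by continuity. It suffices to find $a\in S$ that is not a corner and does not lie in $S_c$ for any corner $c$. Indeed, if $b\in S_a$, then $a\in S_b\cap S_{a-b}$, so neither $b$ nor $a-b$ is a corner, and the points $0,a,b$ will do.

The length of the intersection of the unit disk with a line parallel to $c$ is an even concave function of the height of the line, equal to $2$ at height zero. It therefore takes the value $1$ at most twice. It follows that, with at most two exceptions, each $a\in S_c$ has the whole segment $[a-c,a]$ contained in $S$. So we only need uncountably many $a\in S$ such that $[a-c,a]\not\subset S$ for every corner $c$.

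This is clear unless $S$ contains a maximal segment of length $l\ge1$ parallel to a corner $c$. In that case $l<2$. Otherwise the segment is $[a_0,a_0+2c]$, so $c$ is the midpoint of the distinct points $-a_0$ and $a_0+2c$ of $S$ and is not a corner. Thus the points of the segment at distance less than one from both ends form a nonempty open interval. No segment of length one in $S$ ends at such a point.
\end{proof}

Fix a plane in $\cB$ and a triangle in it as in Lemma \ref{l:triangle}. In the rest of this section we work in this plane. Let $\ell_{ij}=-\ell_{ji}$ be the derivative of the norm at $x_i-x_j$. On functions $r_{ij}=r_{ji}$ of the three edges, define a linear map $P$ by
\begin{align}
(Pr)_{ij}=\ell_{ij}(x_i-x_k)\,r_{ik}+\ell_{ij}(x_k-x_j)\,r_{jk}\,,\qquad\{i,j,k\}=\{1,2,3\}\,.
\end{align}
The two coefficients add up to one and each is at most one, so both are nonnegative. If $Pr=r$, then the maximum and the minimum of $r$ are each attained on at least two edges, and $r$ is constant. Hence $P-1$ has rank two.

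Call an interior point $z$ of the triangle \emph{regular} if the norm is differentiable at each $x_i-z$. This excludes only countably many lines. For regular $z$, let $J_i$ be the derivative of $\frac12\|\cdot\|^2$ at $x_i-z$, and set
\begin{align}
D_{ij}(z)=(J_i-J_j)(x_i-x_j)\,.
\end{align}

\begin{Lem}\label{l:firstvar}
Under the hypothesis of Theorem \ref{t:hilbert}, for every regular $z$ and every $r$,
\begin{align}\label{e:leftfixed}
\sum_{i<j}D_{ij}(z)\,\big((Pr)_{ij}-r_{ij}\big)=0\,.
\end{align}
\end{Lem}

\begin{proof}
Translate so that $z=0$, and choose $m_i>0$ with $\sum m_i=1$ and $\sum m_ix_i=0$. Consider the system $\partial_tu_i=\sum_jm_jK(u_j-u_i)$, with the average and variance weighted by the $m_i$. For rational $m_i$ this is \eqr{e:main} with three factions, up to a constant factor in time. By continuous dependence on the $m_i$, the function $I$ is convex for real $m_i$ as well.

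Set $1-\alpha t=e^{-\alpha s}$ and $u_i=e^{-s}y_i$. For solutions with average zero, the system becomes
\begin{align}\label{e:resc3}
\frac{dy_i}{ds}=\sum_{j\ne i}m_j\big(\|y_i-y_j\|^{-\alpha}-1\big)(y_j-y_i)\,.
\end{align}
The right side vanishes at $y=x$, is differentiable there, and is Lipschitz nearby. Take initial values $x+\epsilon\,w(0)$ with $\sum m_iw_i(0)=0$. By Gronwall's inequality, the solution is $x+\epsilon\,w(s)+o(\epsilon)$ for $0\le s\le1$, where
\begin{align}\label{e:lin}
w_i'=\alpha\sum_{j\ne i}m_j\,r_{ij}\,(x_i-x_j)\,,\qquad r_{ij}=\ell_{ij}(w_i-w_j)\,.
\end{align}
Applying $\ell_{ij}$ to $w_i'-w_j'$ and using $m_i+m_j=1-m_k$ gives
\begin{align}\label{e:rprime}
r_{ij}'-\alpha\,r_{ij}=\alpha\,m_k\big((Pr)_{ij}-r_{ij}\big)\,.
\end{align}

We have $I=(1-\alpha t)\left(\sum m_i\|y_i\|^2\right)^{\alpha/2}$. This is affine in $t$ when $\epsilon=0$, and its derivative at $\epsilon=0$ is a positive constant times $(1-\alpha t)\,\phi$, where $\phi=\sum m_iJ_i(w_i)$. Since $I$ is convex for both signs of $\epsilon$, the function $(1-\alpha t)\,\phi$ is affine in $t$. Thus $\phi$ is a linear combination of $1$ and $e^{\alpha s}$. On the other hand, \eqr{e:lin} gives $\phi'=\alpha\sum_{i<j}m_im_jD_{ij}r_{ij}$. By \eqr{e:rprime},
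\begin{align}
0=\phi''-\alpha\,\phi'=\alpha^2m_1m_2m_3\sum_{i<j}D_{ij}\big((Pr)_{ij}-r_{ij}\big)\,.
\end{align}

It remains to see that $r(0)$ is arbitrary. Adding a constant to $w$ does not change $r$, so we may ignore the condition on the average. If $w\mapsto r$ were not onto, then there would be constants, not all zero, with $c_{12}\ell_{12}=c_{23}\ell_{23}=c_{31}\ell_{31}$. The three functionals have norm one, so they would agree up to sign. Then $\ell_{12}$ would take values $\pm1$ on the vectors $x_1-x_2$, $x_2-x_3$ and $x_3-x_1$. This is impossible, since these vectors add up to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:hilbert}]
The map $P$ does not depend on $z$, and $P-1$ has rank two. By \eqr{e:leftfixed}, all the vectors $D(z)\in\RR^3$ therefore lie on one line through the origin. We have $\|J_i\|=\|x_i-z\|$ and $J_i(x_i-z)=\|x_i-z\|^2$. It follows that $D_{12}$ and $D_{13}$ both tend to $1$ as $z\to x_1$, and likewise at the other vertices. This identifies the line, and we get
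\begin{align}\label{e:Dequal}
D_{12}(z)=D_{13}(z)=D_{23}(z)\quad\text{for all regular }z\,.
\end{align}

Now fix $\theta\in(0,1)$. Set $e=x_2-x_1$, $\ell=\ell_{21}$ and $y=x_3-x_1-\theta e$, and let regular points $z$ tend to $x_1+\theta e$. Limits of subgradients are subgradients, and the norm is differentiable at $e$, so $J_1\to-\theta\ell$ and $J_2\to(1-\theta)\ell$. Hence $D_{12}\to1$. Along a subsequence, $J_3$ tends to a functional $J$ with $J(y)=\|y\|^2$. In the limit, \eqr{e:Dequal} gives
\begin{align}
(J+\theta\ell)(y+\theta e)=1\,,\qquad\big(J-(1-\theta)\ell\big)\big(y-(1-\theta)e\big)=1\,.
\end{align}
Multiply the first equation by $1-\theta$, the second by $\theta$, and add. The mixed terms cancel, leaving
\begin{align}
\|y\|^2=1-\theta\,(1-\theta)\,.
\end{align}
This is also the squared length of $y$ for the inner product in which the triangle has sides of length one. The same holds at the other two vertices. Every line is parallel to a segment from a vertex to a point of the opposite side, so the two norms agree on the plane. The plane was arbitrary, so the parallelogram law holds in $\cB$, and the theorem follows from \cite{JN}.
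\end{proof}

\section{Universality in $\ell_p$}

The next theorem shows that the shape of a committee in $\ell_p^n$ can follow any flow, up to a small perturbation.

\begin{Thm}\label{t:universal}
Let $0<\alpha<2$ and $1<p<\infty$ with $p\ne2$. Let $F$ be a smooth vector field on a closed manifold $M$, and let $\epsilon>0$. There are a committee $\Gamma$, an integer $n$, a subspace $\cB\subset\ell_p^n$, a $C^1$ vector field $\tilde F$ on $M$, and a $C^1$ embedding $\Theta:M\to\Sigma$ such that
\begin{itemize}
\item $\|\tilde F-F\|_{C^1}<\epsilon$.
\item $d\Theta(\tilde F)$ is $Y\circ\Theta$ times a positive continuous function.
\item The Banach--Mazur distance from $\cB$ to a Euclidean space is less than $1+\epsilon$.
\end{itemize}
\end{Thm}

As a consequence, blow ups at the moment of consensus need be neither unique nor self-similar:

\begin{Cor}\label{c:chaos}
Let $\alpha$ and $p$ be as in Theorem \ref{t:universal} and let $k\ge3$. For some $\Gamma$ and $n$, there is an injective solution in $\ell_p^n$ on a bounded interval $[0,T)$ that tends to consensus as $t\to T$ and whose limiting shapes form a closed $k$-dimensional $C^1$ submanifold of $\Sigma$. On this submanifold, the flow of $Y$ has no fixed points, has infinitely many periodic orbits, and has positive topological entropy.
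\end{Cor}

\begin{proof}
Let $F$ generate the suspension of a hyperbolic automorphism of the $(k-1)$-torus. For small $\epsilon$, the field $\tilde F$ is transverse to the fibers and its return map is $C^1$ close to the automorphism. By structural stability, the two maps are topologically conjugate. So the return map has a dense forward orbit, infinitely many periodic points and positive entropy; see \cite{KH}. Apply Lemma \ref{l:finite} to the dense orbit.
\end{proof}

\subsection{Reduction to quadratic vector fields}

Fix $\alpha$, $p$ and $\epsilon$. Say that a $C^1$ vector field on a manifold, not necessarily closed, is \emph{realized} if there are $\Gamma$, $\cB\subset\ell_p^n$ and $\Theta$ with the last two properties in Theorem \ref{t:universal}. In a sequence of vector fields or maps, we allow the terms to be defined only on open subsets that eventually contain each compact set. Convergence will be in $C^1$ on compact sets.

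A vector field is \emph{attainable} if it is a limit of realized ones. The class of attainable fields is closed under limits, restriction to open sets, smooth changes of coordinates, and multiplication by positive smooth functions. Theorem \ref{t:universal} will follow from the next proposition, which is proven in Section \ref{s:construct}.

\begin{Pro}\label{p:quadratic}
Every vector field on $\RR^k$ whose components are polynomials of degree at most two is attainable.
\end{Pro}

We will use the persistence of normally hyperbolic invariant manifolds, \cite{F}, \cite[Theorem 4.1]{HPS}, in the following special case. Let $\pi:\cO\to X$ be a neighborhood of the zero section in a vector bundle. Call a smooth vector field $Z$ on $\cO$ \emph{repelling} if it is tangent to the fibers, vanishes on the zero section, and has derivative along the fibers equal there to a positive constant times the identity. The theorem says that if $X$ is closed, $Z$ is repelling, and $Z_j\to Z$ in $C^1$, then for large $j$ the field $Z_j$ is tangent to the image of a $C^1$ section $\gamma_j$, and $\gamma_j\to0$ in $C^1$.

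\begin{Lem}\label{l:reduce}
Let $Z$ be repelling. Suppose either that $X$ is closed, or that $X=\RR^k$, $\cO$ is a product, and $Z$ does not depend on the base point.
\begin{enumerate}
\item If the $Z_j$ are realized and $Z_j\to Z$, then there are sections $\gamma_j\to0$ such that the vector fields $d\pi(Z_j)\circ\gamma_j$ are realized for large $j$.
\item If $Z_1$ is smooth and $Z+\lambda Z_1$ is attainable for all $\lambda>0$, then the restriction of $d\pi(Z_1)$ to the zero section is attainable.
\end{enumerate}
\end{Lem}

\begin{proof}
If $Z_j$ is realized by $\Theta_j$ and is tangent to the image of $\gamma_j$, then $d\pi(Z_j)\circ\gamma_j$ is realized by $\Theta_j\circ\gamma_j$. This gives (1) when $X$ is closed. When $X=\RR^k$, let $\phi$ be a cutoff function equal to one on a given ball. Apply the persistence theorem to $Z+\phi\,(Z_j-Z)$ over a large torus, and restrict to the ball. Letting the ball grow slowly with $j$ gives (1).

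For (2), choose realized fields $Z_j$ with $j\,(Z_j-Z)\to Z_1$. By (1), the fields $j\,d\pi(Z_j)\circ\gamma_j$ are realized. They converge to the restriction of $d\pi(Z_1)$, since $d\pi(Z)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:universal}]
We show first that every polynomial vector field $F$ on every $\RR^k$ is attainable. We use induction on the sum of $\max\{\deg-2,0\}$ over the monomials in all components. When this sum is zero, Proposition \ref{p:quadratic} applies. Otherwise, pick a monomial of degree at least three and replace a factor $x_ax_b$ in it by a new variable $x_{k+1}$. This gives $F^*(x,x_{k+1})$ with $F^*(x,x_ax_b)=F(x)$. By induction, the field
\begin{align}
x'=\lambda\,F^*(x,x_{k+1})\,,\qquad x_{k+1}'=x_{k+1}-x_ax_b
\end{align}
is attainable for each $\lambda>0$. In the coordinates $x$ and $z=x_{k+1}-x_ax_b$, it has the form $z\,\partial_z+\lambda Z_1$. Lemma \ref{l:reduce}(2) shows that $F$ is attainable.

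By polynomial approximation, every smooth vector field on an open subset of $\RR^k$ is attainable. Now let $F$ be a smooth field on $M$. Embed $M$ in some $\RR^k$ and let $\pi:\cO\to M$ be the nearest point projection on a tubular neighborhood. Lemma \ref{l:reduce}(2), with $Z(x)=x-\pi(x)$ and $Z_1=F\circ\pi$, shows that $F$ is attainable.
\end{proof}

\section{A committee for each quadratic vector field}\label{s:construct}

Fix a vector field $F=(F_1,\dots,F_k)$ of degree at most two on $\RR^k$, and set $F_0=0$. The committee will have a large majority and a small minority, as in the restricted problems of celestial mechanics. The majority shrinks almost self-similarly. In a Euclidean norm, its effect on the minority would be almost exactly radial, leaving the minority free to drift along a sphere. We perturb the norm, within the subspaces of $L_p$, so that this drift is $F$.

\subsection{A quadratic form}

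Let $H$ be the group $\{\pm1\}^{6k}$ modulo the overall sign, and let $\Av$ denote the average over $h\in H$. For $0\le a\le k$, let $\cX_a$ be the family of subsets of $\{1,\dots,6k\}$ with $2(k+a)$ elements, and let $\cX=\bigcup_a\cX_a$. The functions $h_A=\prod_{i\in A}h_i$, for $A\in\cX$, are distinct nontrivial characters of $H$. In particular, they are orthonormal and have average zero.

The group $H$ acts on the Euclidean space $E=\RR^{\cX}$ by $(hy)_A=h_Ay_A$. The permutations of $\{1,\dots,6k\}$ act on both $H$ and $E$. Their fixed space $E_0\subset E$ consists of the $y$ that take a constant value $y_a$ on each $\cX_a$. For $y\in E_0$ with $y_0>0$, we set $x_a=y_a/y_0$ and $x=(x_1,\dots,x_k)$.

\begin{Lem}\label{l:Q}
There is a permutation invariant quadratic form $Q$ on $E$, with no square terms $y_B^2$, such that for all $y\in E_0$ with $y_0>0$ and all $A\in\cX_a$,
\begin{align}\label{e:Q}
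(2-p)\,\Av\big(h_A\,Q(hy)\big)=y_0^2\,F_a(x)\,.
\end{align}
\end{Lem}

\begin{proof}
Write $y_0^2F_a(x)=\sum_{b,c}f_{abc}\,y_by_c$, where the indices run from $0$ to $k$. For $A\in\cX_a$, let $n_{abc}$ be the number of pairs $(B,C)\in\cX_b\times\cX_c$ with symmetric difference $B\triangle C=A$. This number does not depend on $A$. It is positive, since we can let $B$ consist of $k+a+b-c$ of the $2k+2a$ points in $A$ and $k+b+c-a$ of the $4k-2a$ points outside $A$. Set
\begin{align}
Q(y)=\frac1{2-p}\sum_{a,b,c}\frac{f_{abc}}{n_{abc}}\sum_{\substack{B\in\cX_b,\ C\in\cX_c\\ B\triangle C\in\cX_a}}y_B\,y_C\,.
\end{align}
Since $h_Bh_C=h_{B\triangle C}$, the average in \eqr{e:Q} picks out the terms with $B\triangle C=A$.
\end{proof}

\subsection{The norm}

For a large integer $m$, let $W=E\oplus\bigoplus_{h\in H}\RR^m$. We write its elements as $X=(y,\xi)$ with $\xi=(\xi_h)_{h\in H}$, and its Euclidean norm as $|X|$. Let $G\in E$ and $G_h\in\RR^m$ be independent standard Gaussian vectors. Let $c_p$ be the $L_p$ norm of a standard Gaussian variable. For small $\delta$, define
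\begin{align}\label{e:norm}
\|X\|=c_p^{-1}\,\Big\|\langle y,G\rangle+\sum_h\sigma_h\langle\xi_h,G_h\rangle\Big\|_{L_p},\qquad
\sigma_h=\Big(1+\tfrac12\sin\big(2\delta\,Q(hG)\big)\Big)^{1/2}.
\end{align}
If $\delta=0$ or $\xi=0$, then $\|X\|=|X|$. In general, the triangle inequality gives
\begin{align}\label{e:BM}
\big|\,\|X\|-|X|\,\big|\le\sum_h\|\sigma_h-1\|_{L_p}\,|\xi_h|\le C\,|\delta|\,|X|\,,
\end{align}
with $C$ independent of $m$. So \eqr{e:norm} is a norm close to the Euclidean one, and it makes $W$ a subspace of $L_p$. The next lemma is the reason that we need $p\ne2$.

\begin{Lem}\label{l:expand}
Fix the numbers $|\xi_h|$, not all zero. Then $\|X\|^2$ is a smooth function of $(y,\delta)$ that does not depend on $m$ or on the directions of the $\xi_h$. In $C^1$ on compact sets of $y$,
\begin{align}
\|X\|^2=|X|^2+\delta\,(p-2)\,|X|^{-2}\sum_h|\xi_h|^2\,Q(hy)+O(\delta^2)\,.
\end{align}
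\end{Lem}

\begin{proof}
Let $\Psi(t,\beta)=c_p^{-p}\,\EE\,|t+\sqrt\beta\,g|^p$, where $g$ is a standard Gaussian variable. For $\beta>0$, this is a smooth solution of $\partial_t^2\Psi=2\,\partial_\beta\Psi$. Its derivatives grow at most polynomially in $t$, locally uniformly in $\beta$. Conditioning on $G$ gives
\begin{align}\label{e:cond}
\|X\|^p=\EE\,\Psi\Big(\langle y,G\rangle,\sum_h\sigma_h^2\,|\xi_h|^2\Big)\,,\qquad
\EE\,\Psi(\langle y,G\rangle,\beta)=(|y|^2+\beta)^{p/2}\,.
\end{align}
Since $\frac12\le\sigma_h^2\le\frac32$, we may differentiate under the expectation, and the first claim follows.

For $B\ne C$ and a smooth function $\phi$ whose derivatives have polynomial growth, Gaussian integration by parts gives $\EE[\phi(\langle y,G\rangle)\,G_BG_C]=y_By_C\,\EE\,\phi''(\langle y,G\rangle)$. Set $\beta=\sum|\xi_h|^2$. Since $Q$ has no square terms,
\begin{align}
\partial_\delta\big|_{\delta=0}\|X\|^p
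&=\sum_h|\xi_h|^2\,\EE\big[\partial_\beta\Psi(\langle y,G\rangle,\beta)\,Q(hG)\big]\notag\\
&=\sum_h|\xi_h|^2\,Q(hy)\ \EE\big[2\,\partial_\beta^2\Psi(\langle y,G\rangle,\beta)\big]\,.
\end{align}
By \eqr{e:cond}, the last expectation is $\frac12\,p\,(p-2)\,|X|^{p-4}$. The lemma follows by taking the power $2/p$.
\end{proof}

Let $\cG$ be the finite group of orthogonal maps of $W$ generated by the following:
\begin{itemize}
\item Signed permutations of the coordinates of a single $\xi_h$.
\item Elements $g\in H$, which send $y$ to $gy$ and move the $h$th summand to the $gh$th.
\item Permutations of $\{1,\dots,6k\}$, which act on $y$ and on the index $h$.
\end{itemize}
By \eqr{e:cond} and the permutation invariance of $Q$, the norm \eqr{e:norm} is $\cG$-invariant. The next lemma lets us pass to finitely many candidates and keep this symmetry.

\begin{Lem}\label{l:discrete}
Let $\|\cdot\|$ be a $\cG$-invariant norm on $W$. Suppose that $q=\infty$, or that $1\le q<\infty$ and $(W,\|\cdot\|)$ embeds isometrically in $L_q$. Then $\|\cdot\|$ is a locally uniform limit of $\cG$-invariant norms, each of which embeds isometrically in some $\ell_q^n$. If $1<q<\infty$, then the convergence is in $C^1$ on compact subsets of $W\setminus\{0\}$.
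\end{Lem}

\begin{proof}
If $q<\infty$, approximate the images in $L_q$ of a basis of $W$ by simple functions. If $q=\infty$, use a fine net in the dual unit sphere. Either way we get approximating norms $\|\cdot\|'$ that embed in some $\ell_q^n$. Replace $\|X\|'$ by the $q$th power mean of $\|gX\|'$ over $g\in\cG$, or by the maximum if $q=\infty$. When $1<q<\infty$, the squares of all these norms are convex and differentiable. For such functions, convergence implies locally uniform convergence of the gradients, \cite[Theorem 25.7]{R}.
\end{proof}

\subsection{The committee}

Let $\Omega=\{\pm m^{-1/2}\}^m$, and let $\omega_0\in\Omega$ be the point with positive coordinates. We write $\omega^{(h)}$ for the vector $\omega$ placed in the $h$th summand. The committee is the disjoint union of the majority $H\times\Omega$ and the minority $H$. For $s\in\RR$ and $w,y\in E_0$, define $u=u_{s,w,y}:\Gamma\to W$ by
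\begin{align}
u(h,\omega)=\big(hw,\ s\,\omega^{(h)}\big)\,,\qquad u(h)=(hy,0)\,.
\end{align}
This map has average zero. It is injective if $s>0$ and $y_0>0$, since only $h=1$ has $h_A=1$ for all $A\in\cX_0$.

Each element of $\cG$ permutes the points $u(v)$, by a permutation of $\Gamma$ that does not depend on $(s,w,y)$. The two orbits are the majority and the minority. The stabilizer of $(1,\omega_0)$ has fixed space $E_0\oplus\RR\,\omega_0^{(1)}$ in $W$, and the stabilizer of $1\in H$ has fixed space $E_0$. Therefore the maps $u_{s,w,y}$ are exactly the $\cG$-equivariant maps from $\Gamma$ to $W$.

For any $\cG$-invariant norm, $L$ preserves equivariance. So we can define $\dot s$, $\dot w$ and $\dot y$ by
\begin{align}\label{e:dots}
\frac{d}{2^m\,|H|}\,Lu_{1,w,y}=u_{\dot s,\dot w,\dot y}\,.
\end{align}
It follows that the shapes of the maps $u_{1,w,y}$ with $y_0>0$ form a submanifold of $\Sigma$ to which $Y$ is tangent. In the coordinates $(w,y)$, the field $Y$ is a positive multiple of the field $V$ given by
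\begin{align}\label{e:V}
w'=\dot w-\dot s\,w\,,\qquad y'=\dot y-\dot s\,y\,.
\end{align}

\subsection{Three time scales}

We now tie the parameters to $m$, and introduce a new variable $\zeta\in E_0$, by setting
\begin{align}\label{e:params}
\kappa=\Big(\frac{2-\alpha}{4\,m\,|H|}\Big)^{1/4}\,,\qquad\delta=\kappa^3\,,\qquad w_A=\kappa^2\,(1+\kappa\,\zeta_A)\,.
\end{align}
Let $r=|y|$ and $\nu=1+r^2$. We use $(x,\zeta,r)\in\RR^k\times E_0\times(0,\infty)$ as coordinates. This domain does not depend on $m$, and $y_0$ is a positive smooth function of $(x,r)$.

\begin{Lem}\label{l:scales}
For the norm \eqr{e:norm}, the field $V$ is given by
\begin{align}
r'&=r\,\big(2^{-\alpha/2}-\nu^{-\alpha/2}\big)+O(\kappa)\,,\label{e:r}\\
\zeta'&=\kappa^4\,\big(\alpha\,2^{-\alpha/2}\,\zeta+O(\kappa)\big)\,,\label{e:zeta}\\
x_a'&=\kappa^5\,\Big(\frac\alpha2\,\nu^{-1-\alpha/2}\Big[\frac{y_0}{\nu}\,F_a(x)+4\,(\zeta_a-\zeta_0)\,x_a\Big]+O(\kappa)\Big)\,.\label{e:x}
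\end{align}
The errors are measured in $C^1$ on compact sets as $m\to\infty$.
\end{Lem}

\begin{proof}
Let $u=u_{1,w,y}$. By Lemma \ref{l:expand}, the weights
\begin{align}
\rho_h=\|u(h,\omega)-u(1,\omega_0)\|^{-\alpha}\quad(h\ne1)\,,\qquad
\tilde\rho_h=\|u(h,\omega)-u(1)\|^{-\alpha}\quad(h\in H)
\end{align}
do not depend on $\omega$. To account for the members $(1,\omega)$, set
\begin{align}
\rho_1=2^{-m}\sum_{\omega\ne\omega_0}\big(1-\langle\omega,\omega_0\rangle\big)\,\|u(1,\omega)-u(1,\omega_0)\|^{-\alpha}\,.
\end{align}
Evaluate \eqr{e:dots} at $(1,\omega_0)$ and at $1$. The pull of the minority contributes $O(2^{-m})$, which is smaller than any power of $\kappa$. Up to this error,
\begin{align}
\dot s=-\Av\rho_h\,,\qquad\dot w=\Av\big(\rho_h\,(hw-w)\big)\,,\qquad\dot y=\Av\big(\tilde\rho_h\,(hw-y)\big)\,.
\end{align}
With $\Lambda=\Av(\rho_h-\tilde\rho_h)$, the field \eqr{e:V} is therefore
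\begin{align}
w_A'&=w_A\,\Av(h_A\,\rho_h)+O(2^{-m})\,,\label{e:w}\\
y_A'&=w_A\,\Av(h_A\,\tilde\rho_h)+\Lambda\,y_A+O(2^{-m})\,.\label{e:y}
\end{align}

We begin with the majority. For $h\ne1$, Lemma \ref{l:expand} gives
\begin{align}
\rho_h^{-2/\alpha}=2+|hw-w|^2+O(\delta\kappa^4+\delta^2)=2+2\sum_Bw_B^2\,(1-h_B)+O(\kappa^6)\,.
\end{align}
For $h=1$, put $\theta=\langle\omega,\omega_0\rangle$. Since $Q(0)=0$, Lemma \ref{l:expand} and homogeneity give
\begin{align}
\|u(1,\omega)-u(1,\omega_0)\|^2=2\,(1-\theta)\,\big(1+O(\delta^2)\big)
\end{align}
uniformly in $\omega$. For $\omega$ uniform in $\Omega$, the odd moments of $\theta$ vanish, $\EE\,\theta^2=1/m$, and $\EE\,\theta^4\le3/m^2$. On $[-1,1]$, the function $(1-\theta)^{1-\alpha/2}$ differs from its cubic Taylor polynomial by $O(\theta^4)$. Hence
\begin{align}
\EE\,(1-\theta)^{1-\alpha/2}=1-\frac{\alpha\,(2-\alpha)}{8m}+O(m^{-2})=1-\frac\alpha2\,|H|\,\kappa^4+O(\kappa^8)\,.
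\end{align}
The two cases combine to give, for all $h$,
\begin{align}\label{e:rho}
2^{\alpha/2}\rho_h=1-\frac\alpha2\sum_Bw_B^2\,(1-h_B)-\frac\alpha2\,|H|\,\kappa^4\,\mathbf 1_{\{h=1\}}+O(\kappa^6)\,.
\end{align}
Consequently,
\begin{align}
2^{\alpha/2}\Av(h_A\,\rho_h)=\frac\alpha2\,(w_A^2-\kappa^4)+O(\kappa^6)=\alpha\,\kappa^5\zeta_A+O(\kappa^6)\,.
\end{align}
Since $w'=\kappa^3\zeta'$, this and \eqr{e:w} give \eqr{e:zeta}.

We turn to the minority. Lemma \ref{l:expand}, applied to $X=(hw-y,\omega^{(h)})$, gives
\begin{align}
\tilde\rho_h^{-2/\alpha}=\nu-2\,\langle y,hw\rangle-\kappa^3\,\frac{2-p}{\nu}\,Q(hy)+O(\kappa^4)\,.
\end{align}
Thus
\begin{align}\label{e:rhotilde}
\tilde\rho_h=\nu^{-\alpha/2}+\frac\alpha2\,\nu^{-1-\alpha/2}\Big[2\,\langle y,hw\rangle+\kappa^3\,\frac{2-p}{\nu}\,Q(hy)\Big]+O(\kappa^4)\,.
\end{align}
We have $\Av(h_A\langle y,hw\rangle)=y_Aw_A$ and $w_A^2=\kappa^4+2\kappa^5\zeta_A+O(\kappa^6)$. Using \eqr{e:Q} and \eqr{e:rhotilde} in \eqr{e:y}, we get
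\begin{align}
y_a'=\big(\Lambda+\alpha\,\kappa^4\,\nu^{-1-\alpha/2}\big)\,y_a
+\kappa^5\,\frac\alpha2\,\nu^{-1-\alpha/2}\Big[\frac{y_0^2}{\nu}\,F_a(x)+4\,\zeta_a\,y_a\Big]+O(\kappa^6)\,.
\end{align}
The first term is radial, so it does not contribute to $x_a'=(y_a'-x_ay_0')/y_0$. Since $F_0=0$, we obtain \eqr{e:x}. Finally, \eqr{e:rho} and \eqr{e:rhotilde} give $\Lambda=2^{-\alpha/2}-\nu^{-\alpha/2}+O(\kappa)$, and \eqr{e:r} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:quadratic}]
For each $m$, use Lemma \ref{l:discrete} with $q=p$ to replace \eqr{e:norm} by a $\cG$-invariant norm that embeds in some $\ell_p^n$. For fixed $m$, the field $V$ depends continuously in $C^1$ on the norm. So we can take the new norm close enough that \eqr{e:r}--\eqr{e:x} still hold, on compact sets that exhaust the domain as $m\to\infty$. By \eqr{e:BM}, we can also arrange that its distance to a Euclidean norm is less than $1+\epsilon$ for large $m$. The fields $V$ are then realized.

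As $m\to\infty$, these fields converge to $r\,(2^{-\alpha/2}-\nu^{-\alpha/2})\,\partial_r$. This limit is repelling, with base coordinates $(x,\zeta)$ and fiber coordinate $r-1$. By Lemma \ref{l:reduce}(1), we get realized fields in $(x,\zeta)$ by substituting a function $r=1+o(1)$ in \eqr{e:zeta} and \eqr{e:x}. Here and below, $o(1)$ is in $C^1$ on compact sets.

After division by $\kappa^4$, the new fields converge to the repelling field $x'=0$, $\zeta'=\alpha\,2^{-\alpha/2}\zeta$. Apply Lemma \ref{l:reduce}(1) again, this time substituting $\zeta=o(1)$, and divide by $\kappa$. We obtain realized fields
\begin{align}
x'=\alpha\,2^{-3-\alpha/2}\,y_0(x,1)\,F(x)+o(1)\,.
\end{align}
Since $y_0(x,1)$ is smooth and positive, $F$ is attainable.
\end{proof}

\section{Breathers}

Periodic orbits can be found from Lemma \ref{l:scales} by a topological argument. This needs only uniform control of the errors, so it also applies to $\ell_1$ and $\ell_\infty$.

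\begin{Thm}\label{t:breather}
Let $0<\alpha<2$ and $1\le p\le\infty$. There is a breather in $\ell_p^n$, for some committee and some $n$, if and only if $p\ne2$. When $p\neq2$, the breather can be chosen to be injective.
\end{Thm}

This rules out any substitute for the frequency or for the variance that keeps the case of equality in \eqr{e:CM}:

\begin{Cor}\label{c:nofreq}
Let $p\ne2$, and let the committee and $n$ be as in Theorem \ref{t:breather}.
\begin{itemize}
\item No function of the shape is monotone along all solutions and constant only along the self-similar ones.
\item Let $\cV\geq 0$ be any translation invariant function of $u$ that is homogeneous of degree two. Along the breather, $\cV^{\alpha/2}$ is either affine in $t$ or not convex.
\end{itemize}
\end{Cor}

\begin{proof}
The first claim holds because a monotone periodic function is constant. For the second, we may assume that $\cA_u=0$ and $u(\cdot,t_1)=\lambda\,u(\cdot,0)$ with $t_1>0$. By \eqr{e:diam}, $\lambda<1$. Scaling and uniqueness give $u(\cdot,t_j)=\lambda^ju(\cdot,0)$ at the times $t_j=T\,(1-\lambda^{j\alpha})$, where $T=t_1/(1-\lambda^\alpha)$. So $\cV^{\alpha/2}$ agrees with a multiple of $T-t$ at every $t_j$. If it is convex, then it is affine on $[0,T)$.
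\end{proof}

\begin{proof}[Proof of Theorem \ref{t:breather}]
The case $p=2$ follows from \eqr{e:CM}. For $p\ne2$, we use a classical quadratic field with a circular limit cycle (cf. \cite{Q}):
\begin{align}
F(x_1,x_2)=\big(1-x_1^2-x_2^2-x_2\,(2+x_1),\ \ x_1\,(2+x_1)\big)\,.
\end{align}
Along $F$, the function $\phi=x_1^2+x_2^2-1$ satisfies $\phi'=-2x_1\phi$. On the unit circle, the polar angle satisfies $\theta'=2+\cos\theta$. The function $2\cos\theta/(2+\cos\theta)$ has negative mean, so there is a smooth periodic function $\psi(\theta)$ with
\begin{align}
\frac{d\psi}{d\theta}>\frac{2\cos\theta}{2+\cos\theta}\,.
\end{align}
Near the circle, the derivative of $e^\psi\phi$ along $F$ is then a positive multiple of $e^\psi\phi$. Hence there is a thin annulus $N=\{|e^\psi\phi|\le c_0\}$ such that $\theta'>0$ on $N$ and $F$ points strictly outward along $\partial N$.

If $1<p<\infty$, carry out the construction of Section \ref{s:construct} for this $F$. If $p=1$ or $p=\infty$, carry it out with the exponent $3/2$ in place of $p$, and recall that $L_{3/2}$ embeds isometrically in $L_1$, \cite[Section 6.4]{AK}. In all cases, Lemma \ref{l:discrete} gives $\cG$-invariant norms that embed in some $\ell_p^n$ and for which \eqr{e:r}--\eqr{e:x} hold with the errors in $C^0$.

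Consider the set
\begin{align}
N'=\big\{x\in N\,,\ |\zeta|\le c_1\,,\ |r-1|\le\tfrac12\big\}\,.
\end{align}
Choose first $c_1$ small and then $m$ large. By \eqr{e:r}--\eqr{e:x}, the field $V$ points strictly outward along every face of $N'$, and $\theta'>0$ on all of $N'$. Since $V$ is locally Lipschitz, its backward flow preserves $N'$ and defines a continuous return map on $N'\cap\{\theta=0\}$. This set is homeomorphic to a closed ball. Brouwer's theorem gives a fixed point, and thus a nonconstant periodic orbit of $Y$.
\end{proof}

\section{Further remarks}

\subsection{Bounded influence}

In the basic model of \cite{CM}, the influence is at most one. Our examples also give ancient solutions of the continuous time equation with $\rho(s)=\min\{1,s^{-\alpha}\}$. Indeed, their shapes stay in a compact subset of $\Sigma$ for all $\tau\in\RR$. By \eqr{e:diam}, they exist for all negative $t$ and all distances between members tend to infinity as $t\to-\infty$. For $t$ sufficiently negative, the two influence functions then agree.

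\subsection{What remains open}

The examples are symmetric solutions with many members and many candidates, and we make no claim about typical initial data. We do not know whether every Banach space that is not a Hilbert space has a breather. Also, Theorem \ref{t:hilbert} concerns the convexity of $\Var^{\alpha/2}$. It does not decide for which norms the weaker conclusion of \cite{CM}, that the variance itself is convex, remains true.

\end{document}
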